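\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rmq}{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\un}{\mathbf 1}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\trait}{\par\noindent\rule{\linewidth}{.5pt}\par}

\title{Exact convergence rate, in every dimension,\\ of processes that hurry through unlikely places}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A particle follows straight lines on the $d$-dimensional torus at a speed proportional to $e^{V}$, and its Gaussian velocity is redrawn at rate $a$. We prove that it converges in $L^2$ to the law $e^{-V}dx$ at rate exactly $a$, with a spectrum that does not depend on $V$, as soon as $a\|e^{-V}\|_{L^d}$ is below a constant depending only on $d$. The potential is merely measurable, its energy barriers play no role, and the exponent $d$ cannot be lowered.
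\end{abstract}

\tableofcontents

\section{Introduction: a process with speed $e^V$}

Non-reversible processes are used in sampling because they can converge faster than reversible ones \cite{DHN}, but their rate is seldom known. Exact computations usually need a Gaussian or translation-invariant structure, as in \cite{GM}. For general targets, hypocoercivity gives lower bounds on the rate in terms of a Poincaré constant and of derivatives of the potential \cite{DMS,ADNR,LW,EL}. We study here a process whose rate can be found exactly for essentially any target on a torus.

Let $(P_t)_{t\geq0}$ be a Markov semigroup with invariant probability $\mu$. Norms without a subscript are those of $L^2(\mu)$ and of its operators, and $\mu$ also denotes the projection on constants. The asymptotic rate and the relaxation time are
\[
\lambda=-\lim_{t\to\infty}\frac1t\log\|P_t-\mu\|,\qquad \trel=\inf\{t:\ \|P_t-\mu\|\leq 1/e\}.
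\]

Miclo and Monmarché \cite{MM} computed $\|P_t-\mu\|$ for a particle on the circle which turns back at constant rate. They noticed that if its speed is $e^{V}$, it samples $e^{-V}dx$ and the norm \emph{does not depend on $V$}. This extends to sums of one-dimensional potentials. For a general potential in higher dimension they proposed the generator
\begin{equation}\label{gen}
\cL_af(x,y)=e^{V(x)}\,y\cdot\nabla_xf(x,y)+a\int\big(f(x,y')-f(x,y)\big)\,\gamma(dy'),
\end{equation}
with $\gamma$ uniform on the sphere, other velocity laws being allowed. They observed that their method then breaks down: the eigenfunctions it uses would be built from primitives of a $1$-form which is not closed \cite[\S5.2]{MM}. We show that the independence from $V$ survives nevertheless.

Let $d\geq2$ and $\TT^d=\RR^d/\ZZ^d$. Let $V:\TT^d\to\RR$ be a Borel function, normalized so that $\rho=e^{-V}$ is the density of a probability $\nu$. We write $(X_t,Y_t)$ for the process generated by \eqref{gen} and $\mu=\nu\otimes\gamma$ for its invariant law. At equilibrium the mean speed of $X_t$ is $\int|y|\,\gamma(dy)$ whatever $V$, so that time measures the average distance travelled. Put
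\[
\Lambda=\|e^{-V}\|_{L^d(\TT^d)}.
\]
Our main result is the following.

\trait
\begin{thm}\label{main}
Let $\gamma$ be the standard Gaussian law and assume $\Lambda<\infty$. There is a number $K\leq C\Lambda$, where $C$ depends only on $d$, such that the following holds for every $a\in[0,1/K)$.
\begin{itemize}
\item The rate is $\lambda=a$. More precisely, for every centred $f\in L^2(\mu)$ and every $t\geq0$,
\[
e^{-at}\|f\|\ \leq\ \|P_tf\|\ \leq\ \frac{1+aK}{1-aK}\,e^{-at}\|f\|.
\]
\item The spectrum of $\cL_a$ is $\{0\}\cup(-a+i\RR)$. The semigroups associated with any two potentials for which $aK<1$ are conjugate by a bounded invertible operator.
\item For every $g\in L^2(\nu)$ and every $t>0$,
\[
\EE_\mu\left|\frac1t\int_0^tg(X_s)\,ds-\nu(g)\right|^2\leq\frac{2K}{1-aK}\,\frac{\mathrm{Var}_\nu(g)}{t}.
\]
\end{itemize}
\end{thm}
\trait

Thus only the concentration of the target matters, and not the height or number of its barriers. In dimension one $\Lambda$ would equal $1$ for every $V$, in agreement with \cite{MM}. The hypothesis is sharp in two ways. For each $p<d$, there is a density in $L^p$ such that $\|P_t-\mu\|=1$ for all $a$ and $t$. For a Gibbs measure at inverse temperature $\beta$, with non-degenerate global minima, $\Lambda$, $K$ and the best relaxation time are all of order $\beta^{(d-1)/2}$. In contrast, the constant-speed process of \cite{Mo} needs a time exponential in $\beta$ to leave a well.

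It is pointed out in \cite{MM} that tuning $a$ requires the unknown constant $Z=\int e^{-V}$. If $V$ is not normalized, the flow is slowed by the factor $Z$ and $K$ is multiplied by $Z$, so the bound $K\leq C\|e^{-V}\|_{L^d}$ is unchanged. Any lower bound on $V$ therefore gives an admissible $a$. Moreover, the guarantee for time averages does not deteriorate when $a$ is taken too small.

For velocities on the sphere we prove less: a bound on the norm for all $a$ and $t$, which gives the same bound on the best relaxation time, and the value of $\lambda$ up to a factor close to $2$ when $a\Lambda$ is small. Note also that $\Lambda$ is typically exponential in $d$, so we claim nothing about the cost of sampling in high dimension.

\bigskip

Position-dependent speeds for piecewise deterministic samplers are studied in \cite{VR,BV}, which give conditions for geometric ergodicity. Hypocoercive bounds under weighted Poincaré inequalities are obtained in \cite{MN}. For reversible diffusions, the benefit of the coefficient $e^V$ on multimodal targets is known \cite{LPRSS,ERY}. When $V=0$, the spectrum of \eqref{gen} can be found by Fourier series. We know of no earlier determination of its rate for a general potential when $d\geq2$.

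The eigenfunctions of \cite{MM} are replaced here by a wave operator, following Kato's theory of smooth perturbations \cite{Ka}; see \cite{KNR} for similarity results about the transport operator in a slab. The main work is to check Kato's hypothesis. It amounts to a velocity averaging lemma in the weighted space $L^2(\nu)$, at the critical exponent and uniformly over long times (Theorem \ref{average}). The classical lemma \cite{GLPS} gives such an estimate along segments of fixed \emph{length}. We need it along segments of fixed \emph{duration}, for a clock which is bounded neither above nor below.

Theorem \ref{main} is deduced from the averaging estimate in Section \ref{rate}, and the estimate is proved in Section \ref{clock}. Section \ref{cold} deals with sharpness and low temperature. Section \ref{general} treats arbitrary jump rates, velocities on the sphere and more singular targets. Two technical lemmas are left to the appendix.

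\section{Exact computation of the rate}\label{rate}

The law $\gamma$ is always either standard Gaussian or uniform on the unit sphere. The sign $\lesssim$ hides a constant depending only on $d$.

Since $V$ is only measurable, we first define the motion between jumps. Let $m=dx\otimes\gamma$. This measure is preserved by $\theta_s(x,y)=(x+sy,y)$. For $z=(x,y)$, set
\[
A(s)=A(z,s)=\int_0^s\rho(x+uy)\,du .
\]
By Fubini's and Birkhoff's theorems, $A$ is an increasing homeomorphism of $\RR$ for all $z$ in a $\theta$-invariant set of full measure. On this set we define a flow by $\phi_t(z)=\theta_{A^{-1}(t)}(z)$. Its position solves $\dot x=e^{V(x)}y$.

\begin{lem}
For every $F\geq0$ and $L>0$,
\begin{equation}\label{palm}
\mu(F)=\frac1L\,\EE_m\int_0^LF(\theta_sz)\,dA(s).
\end{equation}
The flow $\phi$ preserves $\mu$.
\end{lem}
\begin{proof}
The formula follows from the invariance of $m$. Its inner integral equals $\int_0^{A(L)}F(\phi_uz)\,du$, which changes by at most $2|t|\sup F$ when $F$ is replaced by $F\circ\phi_t$. Take $F$ bounded and let $L\to\infty$.
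\end{proof}

Hence $U_tf=f\circ\phi_t$ is a unitary group. It is measurable, so it is strongly continuous, and $U_t=e^{itH}$ with $H$ self-adjoint. Let $\Pi$ be integration in $y$. The precise meaning of \eqref{gen} is
\[
\cL_a=iH+a(\Pi-I).
\]
All these operators preserve the space $L^2_0$ of centred functions, to which we restrict them. We call \emph{position function} an element of $\Pi L^2_0$. Its spectral measure $\sigma_g$ is defined by
\[
\langle g,U_tg\rangle=\int e^{it\xi}\,\sigma_g(d\xi).
\]
The reversal $Jf(x,y)=f(x,-y)$ fixes position functions and satisfies $JU_tJ=U_{-t}$, so $\sigma_g$ is even.

\subsection*{Spectral measures of the motion without jumps}

Write $\sigma_g^\circ$ for $\sigma_g$ when the velocities are on the sphere. Theorem \ref{average}, whose proof uses nothing from the rest of this section, gives
\begin{equation}\label{low}
\sigma^\circ_g([-\delta,\delta])\lesssim\Lambda\delta\|g\|^2\qquad(\delta>0)
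\end{equation}
for every position function $g$. Consequently
\begin{equation}\label{low2}
\int\min\Big(1,\frac{\delta^2}{\xi^2}\Big)\sigma_g^\circ(d\xi)=\int_0^1\sigma_g^\circ\big(|\xi|<\delta/\sqrt u\big)\,du\lesssim\Lambda\delta\|g\|^2 .
\end{equation}
A random speed spreads this information from the frequency $0$ to all frequencies.

\begin{lem}\label{density}
For Gaussian velocities, let $K$ be the smallest number such that $\sigma_g(d\omega)\leq\frac K\pi\|g\|^2d\omega$ for all position functions $g$. Then $K\lesssim\Lambda$.
\end{lem}
\begin{proof}
Write $y=re$ with $|e|=1$. The speed $r$ is independent of $e$ and has a density $p(r)$ proportional to $r^{d-1}e^{-r^2/2}$. The position reached at time $t$ with velocity $y$ is the one reached at time $rt$ with velocity $e$. So $\sigma_g$ is the image of $p(r)dr\otimes\sigma_g^\circ(d\xi)$ by $(r,\xi)\mapsto r\xi$. By \eqref{low}, $\sigma_g^\circ$ has no atom at $0$. Therefore $\sigma_g$ has an even density, equal at $\omega>0$ to
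\[
\frac1\omega\int_{\xi>0}\frac\omega\xi\,p\Big(\frac\omega\xi\Big)\sigma^\circ_g(d\xi).
\]
Since $d\geq2$, we have $rp(r)\lesssim\min(1,r^2)$, and \eqref{low2} concludes.
\end{proof}

This is the number $K$ of Theorem \ref{main}. For either velocity law and $b>0$, put
\[
K_b=\sup\Big\{\int\frac{b\,\sigma_g(d\xi)}{b^2+(\omega-\xi)^2}\ :\ \omega\in\RR,\ g\text{ a position function},\ \|g\|=1\Big\}.
\]
In the Gaussian case $K_b\leq K$.

\begin{lem}\label{smooth}
Let $u$ be a continuous map from a compact interval to position functions. For $b>0$,
\begin{equation}\label{Qb}
\mathrm{Re}\iint_{s<t}e^{-b(t-s)}\langle u(t),U_{t-s}u(s)\rangle\,ds\,dt\leq K_b\int\|u(t)\|^2dt .
\end{equation}
For Gaussian velocities, moreover,
\begin{equation}\label{kato}
\Big\|\int U_{-s}u(s)\,ds\Big\|^2\leq2K\int\|u(s)\|^2ds .
\end{equation}
\end{lem}
\begin{proof}
The transform $\hat u(\omega)=\int e^{-i\omega s}u(s)\,ds$ is a position function. Twice the left side of \eqref{Qb} equals
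\[
\iint e^{-b|t-s|}\langle u(t),U_{t-s}u(s)\rangle\,ds\,dt=\frac1{2\pi}\int\Big\langle\hat u(\omega),\frac{2b}{b^2+(\omega-H)^2}\hat u(\omega)\Big\rangle d\omega .
\]
Plancherel's theorem gives \eqref{Qb}. Letting $b\to0$ gives \eqref{kato}.
\end{proof}

\begin{lem}\label{class}
For Gaussian velocities, $H$ is unitarily equivalent to the direct sum of the zero operator on $\ell^2$ and of multiplication by $\omega$ on $L^2(\RR,d\omega;\ell^2)$.
\end{lem}
\begin{proof}
The kernel of $H$ has infinite dimension, since it contains the centred functions of $y$. In polar coordinates $H=r\otimes H^\circ$, where $H^\circ$ corresponds to velocities on the sphere. Let $\mathcal H_\pm$ be the spectral subspaces of $H^\circ$ for the two open half-lines. They are exchanged by $J$, and their sum contains all position functions by \eqref{low}. Both therefore have infinite dimension.

Identify $L^2(p(r)dr)$ with $L^2(\RR_+,dr)$. Represent $H^\circ$ on $\mathcal H_+$ as multiplication by a positive function $\xi(\alpha)$ on some $L^2$ space. The unitary map
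\[
f(r,\alpha)\mapsto\xi(\alpha)^{-1/2}f(\omega/\xi(\alpha),\alpha)
\]
turns multiplication by $r\xi(\alpha)$ into multiplication by $\omega$ on $L^2(\RR_+;\mathcal H_+)$. The negative half-line is treated in the same way.
\end{proof}

\subsection*{Effect of the jumps}

In the rest of this section the velocities are Gaussian and $aK<1$. Let $G_t=e^{at}P_t$, whose generator is $iH+a\Pi$. The energy identity and Duhamel's formula read
\begin{align}
\|G_tf\|^2&=\|f\|^2+2a\int_0^t\|\Pi G_sf\|^2ds,\label{energy}\\
U_{-t}G_tf&=f+a\int_0^tU_{-s}\Pi G_sf\,ds.\label{duhamel}
\end{align}

\begin{lem}\label{wave}
For $f\in L^2_0$ and $t\geq0$, we have $\|f\|\leq\|G_tf\|\leq\frac{1+aK}{1-aK}\|f\|$. There is a bounded invertible operator $\Omega$ on $L_0^2$ such that $G_t=\Omega^{-1}U_t\Omega$.
\end{lem}
\begin{proof}
The lower bound is contained in \eqref{energy}. Combining \eqref{duhamel}, \eqref{kato} and \eqref{energy}, we get
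\begin{equation}\label{key}
\|U_{-t}G_tf-f\|^2\leq aK\big(\|G_tf\|^2-\|f\|^2\big).
\end{equation}
The left side is at least $(\|G_tf\|-\|f\|)^2$. Hence $\|G_tf\|-\|f\|\leq aK(\|G_tf\|+\|f\|)$, which is the upper bound.

If $a=0$, take $\Omega=I$. Otherwise \eqref{energy} now shows that $\int_0^\infty\|\Pi G_sf\|^2ds<\infty$. By \eqref{kato} and \eqref{duhamel}, the limit $\Omega f=\lim_{t\to\infty}U_{-t}G_tf$ exists. The operator $\Omega$ is bounded and satisfies $\Omega G_t=U_t\Omega$. Passing to the limit in \eqref{key} gives
\[
2\,\mathrm{Re}\langle\Omega f,f\rangle\geq(1-aK)\|\Omega f\|^2+(1+aK)\|f\|^2\geq2\|f\|^2,
\]
so $\Omega$ is invertible by the Lax--Milgram lemma.
\end{proof}

Lemmas \ref{class} and \ref{wave} prove the first two points of Theorem \ref{main}.

\begin{lem}
For a real position function $g$,
\[
\EE_\mu\Big(\int_0^tg(X_s)\,ds\Big)^2\leq\frac{2Kt}{1-aK}\|g\|^2 .
\]
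\end{lem}
\begin{proof}
For $a=0$ this is \eqref{kato}. Let $a>0$, and put $f(s)=\int_0^sP_rg\,dr$ and $v(s)=g+a\Pi f(s)$. Denote by $(\cdot,\cdot)$ and $|\cdot|$ the scalar product and norm of $L^2([0,t];L^2_0)$. By the Markov property, the quantity to be bounded is
\[
2(g,f)=\frac2a\big((g,v)-|g|^2\big).
\]
Since $f'=(iH-a)f+v$, we have $f(s)=\int_0^se^{-a(s-r)}U_{s-r}v(r)\,dr$. So \eqref{Qb} gives
\[
(v,v-g)=a(v,f)\leq aK|v|^2 .
\]
Hence $|v|\leq|g|/(1-aK)$, and the result follows from $|g|^2=t\|g\|^2$.
\end{proof}

This proves Theorem \ref{main}, given \eqref{low}.

\section{From length to time}\label{clock}

In this section the velocities are on the sphere, so the parameter of $\theta_s$ is arc length. All functions are real. For $h\in L^2(\nu)$, set
\[
W_h(s)=\int_0^s(h\rho)(x+uy)\,du,\qquad [h]=\Lambda^{-1/2}\|h\rho\|_{L^q(\TT^d)},\qquad q=\frac{2d}{d+1}.
\]
Note that $W_1=A$. The hypothesis on $\rho$ is used only through the next lemma and the fact that $[h]^q$, with $1<q<2$, is additive over functions with disjoint supports.

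\begin{lem}\label{length}
We have $[h]\leq\|h\|$, and for all $L>0$,
\begin{equation}\label{var}
\EE_m\big(W_h(L)-L\nu(h)\big)^2\lesssim L\|h\rho\|_{H^{-1/2}(\TT^d)}^2\lesssim\Lambda L\,[h]^2 .
\end{equation}
\end{lem}
\begin{proof}
The first claim is Hölder's inequality for $h\sqrt\rho\cdot\sqrt\rho$, since $\frac1q=\frac12+\frac1{2d}$. Next comes the computation of \cite{GLPS}. If $w=h\rho$ is smooth, the left side of \eqref{var} is
\[
\sum_{k\neq0}|\hat w_k|^2\int\frac{\sin^2(\pi Lk\cdot y)}{(\pi k\cdot y)^2}\,\gamma(dy)\lesssim L\sum_{k\neq0}\frac{|\hat w_k|^2}{|k|},
\]
because $\gamma(|y_1|\leq u)\lesssim u$. The general case follows by mollification and Fatou's lemma. The last inequality of \eqref{var} is dual to the Sobolev embedding $H^{1/2}(\TT^d)\subset L^{2d/(d-1)}(\TT^d)$.
\end{proof}

Fix a position function $g$ with $\|g\|=1$. By \eqref{var} and Chebyshev's inequality,
\begin{equation}\label{cheb}
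m\big(|A(L)-L|\geq L/2\big)\lesssim\Lambda/L .
\end{equation}
Separating $W_{|g|}(L)$ into its mean, which is at most $L$, and its fluctuation, we deduce
\begin{equation}\label{dense}
\EE_m\big[W_{|g|}(L)^2\,;\,A(L)>2L\big]\lesssim\Lambda L .
\end{equation}

Fix also a duration $T>0$. Let $\tau(z)=A^{-1}(T)$ be the length travelled during that time, and let
\[
Sh=\int_0^TU_th\,dt=W_h(\tau).
\]
Our aim is to bound $\|Sg\|$. Along the line issued from $z$, define $s^+$ by $A(s^+)=A(s)+T$. The map $s\mapsto s^+$ preserves the measure $dA$, and
\[
\tau(\theta_sz)=s^+-s,\qquad Sh(\theta_sz)=W_h(s^+)-W_h(s).
\]
For $h\geq0$ we have the pathwise bound
\begin{equation}\label{window}
\int_0^L\big((Sh)^2\un_{\tau\leq L}\big)(\theta_sz)\,dA(s)\leq T\,W_h(2L)^2 .
\end{equation}
Indeed, the intervals $[s,s^+]$ involved lie in $[0,2L]$, so one factor $Sh$ is at most $W_h(2L)$. The integral of the other is at most $TW_h(2L)$, because a given point belongs to $[s,s^+]$ for a set of $s$ of $dA$-measure $T$.

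\begin{lem}\label{short}
We have $\|\un_{\tau\leq4T}\,Sg\|^2\lesssim\Lambda T$.
\end{lem}
\begin{proof}
Apply \eqref{palm} with $L=4T$ and $F=(Sg)^2\un_{\tau\leq L}$. By \eqref{window} and \eqref{dense}, the event $\{A(2L)>4L\}$ contributes $\lesssim\Lambda T$. On its complement we use the invariance of $dA$:
\[
\int_0^L\big(W_g(s^+)-W_g(s)\big)^2\un_{s^+\leq2L}\,dA(s)\leq4\int_0^{2L}W_g^2\,dA .
\]
By Lemma \ref{halving} of the appendix, this also contributes $\lesssim\Lambda T$.
\end{proof}

There remain the trajectories which cover a long distance, through regions where $\rho$ is small. One could bound each dyadic range of $\tau$ separately by \eqref{var}, but the sum would diverge. We decompose $g$ into levels as well, and use the strict inequality $q<2$ to sum.

\begin{lem}\label{long}
We have $\|\un_{\tau>4T}\,S|g|\|^2\lesssim\Lambda T$.
\end{lem}
\begin{proof}
Put $\bar S=S/\sqrt{\Lambda T}$. Let $E_k=\{2^kT<\tau\leq2^{k+1}T\}$ for $k\geq2$, and $E_0=E_1=\emptyset$.

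\medskip\noindent\emph{Long flights are rare.}
Let $L\geq2T$. If $s\in[0,L]$ and $s^+-s>2L$, then
\[
A(2L)-A(L)\leq T\leq L/2\qquad\text{and}\qquad A(L)-A(s)\leq T .
\]
The first condition has $m$-probability $\lesssim\Lambda/L$, by \eqref{cheb} and the invariance of $m$. The second confines $s$ to a set of $dA$-measure at most $T$. Hence \eqref{palm} gives $\mu(\tau>2L)\lesssim\Lambda T/L^2$, and
\begin{equation}\label{rare}
\mu(E_k)\lesssim4^{-k}\Lambda/T .
\end{equation}

\medskip\noindent\emph{One scale controls all smaller scales.}
We claim that for $h\geq0$ and $E\subset E_0\cup\dots\cup E_k$,
\begin{equation}\label{scale}
\|\un_E\bar Sh\|\lesssim[h]+2^k\nu(h)\sqrt{T\mu(E)/\Lambda}.
\end{equation}
Take $L=2^{k+1}T$. The part of $E$ where $Sh\leq4L\nu(h)$ gives the second term. For the rest, apply \eqref{palm} to
\[
F=(Sh)^2\un_{\{\tau\leq L,\ Sh>4L\nu(h)\}}.
\]
The inner integral vanishes unless $W_h(2L)>4L\nu(h)$. In that case $W_h(2L)$ is at most twice its deviation from its mean $2L\nu(h)$. So \eqref{window} and \eqref{var} give $\mu(F)\lesssim\Lambda T[h]^2$, which proves \eqref{scale}.

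\medskip\noindent\emph{Levels.}
Let $g_0=|g|\un_{|g|\leq2}$ and $g_i=|g|\un_{2^i<|g|\leq2^{i+1}}$ for $i\geq1$. Put
\[
\varepsilon_i=[g_i]^q+2^i\nu(g_i).
\]
Then $\sum_i\varepsilon_i\leq[g]^q+\nu(|g|)+\nu(g^2)\leq3$. We must bound the norm of $\sum_{k,i}\un_{E_k}\bar Sg_i$ by a constant.

Consider first the terms with $i\leq k$. From \eqref{scale} and \eqref{rare},
\[
\|\un_{E_k}\bar Sg_i\|\lesssim[g_i]+\nu(g_i)\lesssim\varepsilon_i^{1/q}.
\]
From $Sg_i\leq2^{i+1}T$ and \eqref{rare}, the same norm is $\lesssim2^{i-k}$. A geometric mean of these two bounds is $\varepsilon_i^{1/2}2^{-(1-q/2)(k-i)}$. The sets $E_k$ are disjoint, so Young's convolution inequality gives
\[
\Big\|\sum_{i\leq k}\un_{E_k}\bar Sg_i\Big\|^2\lesssim\sum_k\Big(\sum_{i\leq k}\varepsilon_i^{1/2}2^{-(1-q/2)(k-i)}\Big)^2\lesssim\sum_i\varepsilon_i\leq3 .
\]

Consider now the terms with $i>k$. For $j\leq l$, apply \eqref{scale} to $h=g_j+\dots+g_l$ and $E=E_0\cup\dots\cup E_j$. We have $\mu(E)\lesssim\Lambda/T$, and both $[h]^q$ and $2^j\nu(h)$ are at most $\varepsilon_j+\dots+\varepsilon_l\leq3$. Thus
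\[
\Big\|\un_{E_0\cup\dots\cup E_j}\sum_{i=j}^l\bar Sg_i\Big\|\lesssim(\varepsilon_j+\dots+\varepsilon_l)^{1/q}.
\]
Lemma \ref{triangle} of the appendix and monotone convergence now give $\|\sum_{i>k}\un_{E_k}\bar Sg_i\|\lesssim1$.
\end{proof}

We have obtained the averaging estimate announced in the introduction.

\trait
\begin{thm}\label{average}
For velocities on the sphere, every position function $g$ satisfies
\[
\Big\|\int_0^Tg\circ\phi_t\,dt\Big\|^2\leq C\,\|e^{-V}\|_{L^d}\,T\,\|g\|^2\qquad(T>0),
\]
where $C$ depends only on $d$. In particular \eqref{low} holds.
\end{thm}
\trait

\begin{proof}
Apply Lemmas \ref{short} and \ref{long} to the real and imaginary parts of $g$. The left side equals $\int4\xi^{-2}\sin^2(T\xi/2)\,\sigma_g^\circ(d\xi)$, which is at least $\frac12T^2\sigma_g^\circ([-1/T,1/T])$. Taking $T=1/\delta$ gives \eqref{low}.
\end{proof}

\section{From bottlenecks to low temperature}\label{cold}

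The stationary flux of the particle through a hypersurface depends on its area and not on $V$. Energy barriers are therefore not bottlenecks, but a small ball carrying much mass is one. The following bound is the usual conductance argument (compare \cite{CLP}). It needs no hypothesis on $\Lambda$.

\begin{lem}\label{ball}
For either velocity law, every $a\geq0$ and every ball $B$ of radius $r<1/2$ with $\nu(B)\leq1/2$,
\[
1-\|P_t-\mu\|\lesssim\frac{t\,r^{d-1}}{\nu(B)}.
\]
In particular $\trel\gtrsim\nu(B)/r^{d-1}$.
\end{lem}
\begin{proof}
Let $\varphi:\TT^d\to[0,1]$ be smooth. The paths of $X$ are absolutely continuous, so stationarity gives
\begin{align*}
\big(1-\|P_t-\mu\|\big)\mathrm{Var}_\nu(\varphi)&\leq\langle\varphi,\varphi-P_t\varphi\rangle=\tfrac12\,\EE_\mu\big(\varphi(X_t)-\varphi(X_0)\big)^2\\
&\leq\tfrac12\,\EE_\mu|\varphi(X_t)-\varphi(X_0)|\\
&\leq\tfrac t2\int e^{V(x)}|y|\,|\nabla\varphi(x)|\,d\mu\ \lesssim\ t\int|\nabla\varphi|\,dx .
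\end{align*}
Take for $\varphi$ mollifications of $\un_B$ and pass to the limit.
\end{proof}

Let $1\leq p<d$ and $1<\alpha<d/p$. The density proportional to $\mathrm{dist}(x,0)^{-\alpha}$ belongs to $L^p$, and it gives a mass of order $r^{d-\alpha}$ to the ball of radius $r$ centred at $0$. Letting $r\to0$ in the lemma shows that $\|P_t-\mu\|=1$ for all $a$ and $t$. So the exponent $d$ in Theorem \ref{main} cannot be lowered. The size of the threshold is also correct in the standard metastable setting.

\trait
\begin{thm}\label{gibbs}
Let $F$ be a $C^2$ function on $\TT^d$ whose global minima are non-degenerate. Let $e^{-V}$ be proportional to $e^{-\beta F}$, with Gaussian velocities. As $\beta\to\infty$,
\[
\inf_{a>0}\trel\ \asymp\ K\ \asymp\ \Lambda\ \asymp\ \beta^{(d-1)/2},
\]
with constants depending on $F$ and $d$.
\end{thm}
\trait

\begin{proof}
Assume $\min F=0$. By Laplace's method $Z_\beta=\int e^{-\beta F}\asymp\beta^{-d/2}$, so $\Lambda=Z_{d\beta}^{1/d}/Z_\beta\asymp\beta^{(d-1)/2}$. Theorem \ref{main} with $a=1/(2K)$ gives $\trel\leq5K\lesssim\Lambda$.

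Conversely, fix a small $\eta>0$. For large $\beta$, the ball of radius $\eta\beta^{-1/2}$ around a global minimum has a mass which is bounded below and at most $1/2$. Lemma \ref{ball} then bounds $\trel$ below by a multiple of $\beta^{(d-1)/2}$, for every $a$.
\end{proof}

The upper bound needs no information on the minima. If $\nabla^2F\leq\ell I$ and $\min F=0$, then $Z_\beta\gtrsim(1+\beta\ell)^{-d/2}$. Hence $\Lambda\leq(\sup\rho)^{1-1/d}\lesssim(1+\beta\ell)^{(d-1)/2}$, however many wells $F$ has.

\section{Generalizations}\label{general}

\subsection{With any jump rate, and with velocities on the sphere}

Three regimes appear in the one-dimensional formulas of \cite{MM}: a cubic start, a rate proportional to $a$ for rare jumps, and a rate proportional to $1/a$ for frequent jumps. The corresponding upper bounds hold in every dimension, with $\Lambda$ as the unit of time.

\trait
\begin{thm}\label{alla}
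Let $\gamma$ be Gaussian or uniform on the sphere, and assume $\Lambda<\infty$. There are $c,C>0$, depending only on $d$, such that for all $a,t>0$,
\[
\|P_t-\mu\|\leq\exp\Big(-\frac{c\,a\,t^3}{(t+\Lambda+a\Lambda t)^2}\Big)
\qquad\text{and}\qquad
\frac a2-Ca^2\Lambda\leq\lambda\leq a .
\]
\end{thm}
\trait

\begin{proof}
By \eqref{low} or Lemma \ref{density}, there is $\delta\gtrsim1/\Lambda$ such that $\sigma_g(|\xi|>\delta)\geq\frac12\|g\|^2$ for all position functions. Let $T\leq\Lambda$, and let $f\in L^2_0$ have norm $1$. Put $g_s=\Pi U_sf$ and $e(s)=\|U_sf-g_s\|$.

For $s,s'\in[0,T]$ and $h=s'-s$, we have $\|U_hg_s-g_{s'}\|\leq e(s)+e(s')$. Applying $J$ gives the same bound with $U_{-h}$ in place of $U_h$. Therefore
\[
\int\sin^2(h\xi)\,\sigma_{g_s}(d\xi)=\tfrac14\|(U_h-U_{-h})g_s\|^2\leq2e(s)^2+2e(s')^2 .
\]
The mean of $\sin^2(h\xi)$ over any interval of $h$ of length $T$ is $\gtrsim\min(1,T^2\xi^2)$, and $\|g_s\|^2=1-e(s)^2$. Averaging over $s'$, then over $s$, we obtain
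\[
\int_0^Te(s)^2ds\gtrsim T^3/\Lambda^2 .
\]

We now compare the motions with and without jumps, as in \cite{Ha}. The formula
\[
U_sf=P_sf+a\int_0^sU_{s-r}(I-\Pi)P_rf\,dr
\]
gives $\int_0^Te(s)^2ds\leq(1+aT)^2\int_0^T\|(I-\Pi)P_sf\|^2ds$. Hence
\[
1-\|P_Tf\|^2=2a\int_0^T\|(I-\Pi)P_sf\|^2ds\gtrsim\frac{aT^3}{\Lambda^2(1+aT)^2}.
\]
This proves the bound on the norm for $t\leq\Lambda$. For $t>\Lambda$, write $t=nT$ with $n$ an integer and $T\in[\Lambda/2,\Lambda]$. Submultiplicativity gives $-\log\|P_t-\mu\|\gtrsim at/(1+a\Lambda)^2$, which is enough.

Centred functions of $y$ are eigenfunctions for $-a$, so $\lambda\leq a$. For Gaussian velocities, the lower bound on $\lambda$ follows from Theorem \ref{main} when $aK<1$, and it is empty otherwise if $C$ is large enough.

Consider the sphere. In the integral defining $K_b$, the open half-line on the side of $\omega$ has mass at most $1/2$, because $\sigma_g$ is even. The other half-line is controlled by \eqref{low2}. So $K_b\leq\frac1{2b}+C\Lambda$. Formulas \eqref{energy} and \eqref{duhamel} remain valid, and $u(t)=e^{-bt}\Pi G_tf$ satisfies
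\[
u(t)=e^{-bt}\Pi U_tf+a\int_0^te^{-b(t-s)}\Pi U_{t-s}u(s)\,ds .
\]
Take the scalar product with $u(t)$, integrate over a bounded interval and use \eqref{Qb}. If $aK_b<1$, we get
\[
\int_0^\infty\|u(t)\|^2dt\leq\frac{\|f\|^2}{2b(1-aK_b)^2}.
\]
By \eqref{energy}, the operators $e^{-bt}G_t$ are then uniformly bounded, so $\lambda\geq a-b$. When $Ca\Lambda\leq1/2$, every $b>\frac a2+Ca^2\Lambda$ satisfies $aK_b<1$. Otherwise there is nothing to prove.
\end{proof}

Taking $a=1/\Lambda$ gives $\trel\lesssim\Lambda$. With Lemma \ref{ball}, the optimal relaxation time $\beta^{(d-1)/2}$ of Theorem \ref{gibbs} therefore holds for the sphere too.

\begin{rmq}
Theorem \ref{main} does not hold as stated on the sphere. Take $d=2$, $V=0$ and $f=e^{2i\pi x_1}$. Then $\Pi G_tf=u(t)f$, where $u$ has Laplace transform $1/(\sqrt{z^2+4\pi^2}-a)$. For $0<a<2\pi$ this function has poles on the imaginary axis, so $u\notin L^2(\RR_+)$. By \eqref{energy}, $e^{at}\|P_tf\|\to\infty$.
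\end{rmq}

\subsection{Remark on the dimension of the target}

The norm $\Lambda$ can be replaced by a bound on the mass of balls. The sufficient condition then meets the necessary one at the exponent $d-1$.

\trait
\begin{thm}
Consider the condition: $\nu(B)\leq Mr^s$ for every $r>0$ and every ball $B$ of radius $r$.
\begin{itemize}
\item If it holds for some $s>d-1$, then Theorems \ref{main}, \ref{average} and \ref{alla} hold with $\|e^{-V}\|_{L^d}$ replaced by $M^{(d-1)/s}$, the constants depending on $d$ and $s$.
\item If $\|P_t-\mu\|<1$ for some $a$ and $t$, then it holds with $s=d-1$ and some $M<\infty$.
\end{itemize}
\end{thm}
\trait

\begin{proof}
Let $p=2s/(d-1)>2$. Adams' trace theorem \cite[\S7.2]{AH} states that a measure on $\RR^d$ obeying the condition satisfies
\[
\|u\|_{L^p(\nu)}\leq C_{d,s}M^{1/p}\|u\|_{H^{1/2}}.
\]
This passes to the torus by viewing $\nu$ on the unit cube and multiplying periodic functions by a fixed cutoff. Let $q\in(1,2)$ be the conjugate exponent of $p$. By duality,
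\[
\|h\rho\|_{H^{-1/2}}\leq C_{d,s}M^{1/p}\|h\|_{L^q(\nu)}.
\]
So Lemma \ref{length} holds with $\Lambda=M^{2/p}$ and $[h]=\|h\|_{L^q(\nu)}$, and $[h]^q$ is again additive. The rest of the proofs is unchanged.

The second point follows from Lemma \ref{ball}, since all sufficiently small balls have mass at most $1/2$.
\end{proof}

We do not determine which targets of the borderline class $s=d-1$ give a positive rate.

\section{Appendix}

\begin{lem}\label{halving}
With the notation of Section \ref{clock}, let
\[
N(L)^2=\EE_m\Big[\frac1L\int_0^LW_g(s)^2\,dA(s)\ ;\ A(L)\leq2L\Big].
\]
Then $N(L)^2\lesssim\Lambda L$ for all $L>0$.
\end{lem}
\begin{proof}
On $[0,2L]$, write $W_g(s)=W_g(L)\un_{s>L}+R(s)$. Thus $R(s)$ is the integral of $g\rho$ from the left end of the half containing $s$. We estimate both terms in the norm which defines $N(2L)$.

Since $g$ is centred, the squared norm of the first term is at most $2\,\EE_mW_g(L)^2\lesssim\Lambda L$, by \eqref{var}. On the event $\{A(2L)\leq4L\}$, each half has $dA$-measure at most $4L$. By the invariance of $m$, the squared norm of $R$ is then at most
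\[
\EE_m\Big[\frac1L\int_0^LW_g^2\,dA\ ;\ A(L)\leq4L\Big]\leq N(L)^2+4\,\EE_m\big[W_{|g|}(L)^2\,;\,A(L)>2L\big].
\]
With \eqref{dense} and the triangle inequality, we get
\[
N(2L)\leq N(L)+C\sqrt{\Lambda L}.
\]
Finally $N(L)^2\leq2\,\EE_mW_{|g|}(L)^2\lesssim\Lambda L+L^2$ tends to $0$ with $L$. Summing the recursion over the lengths $2^{-j}L$, $j\geq1$, concludes.
\end{proof}

The last lemma is a form of the Christ--Kiselev argument \cite{CK}.

\begin{lem}\label{triangle}
Let $(E_k)_{k\geq0}$ be disjoint measurable sets, $f_i\in L^2(\mu)$, $\varepsilon_i\geq0$ and $1\leq q<2$. Suppose that for all $j\leq l$,
\[
\Big\|\un_{E_0\cup\dots\cup E_j}\sum_{i=j}^lf_i\Big\|\leq B\,(\varepsilon_j+\dots+\varepsilon_l)^{1/q}.
\]
Then for every finite interval $I$ of non-negative integers,
\[
\Big\|\sum_{k,i\in I,\ k<i}\un_{E_k}f_i\Big\|\leq B'\Big(\sum_{i\in I}\varepsilon_i\Big)^{1/q},\qquad B'=\frac{2B}{1-2^{1/2-1/q}} .
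\]
\end{lem}
\begin{proof}
Call $F_I$ the function on the left, and let $\varepsilon=\sum_{i\in I}\varepsilon_i$. We argue by induction on the size of $I$. If $I$ has at most one element, $F_I=0$. Otherwise choose $j\in I$ such that $I_-=\{i\in I:i<j\}$ and $I_+=\{i\in I:i>j\}$ both have weight at most $\varepsilon/2$. Then
\[
F_I=\big(F_{I_-}+F_{I_+}\big)+\un_{\bigcup_{k\in I_-}E_k}\sum_{i\in\{j\}\cup I_+}f_i+\un_{E_j}\sum_{i\in I_+}f_i .
\]
The functions $F_{I_-}$ and $F_{I_+}$ have disjoint supports, so their sum has norm at most $\sqrt2\,B'(\varepsilon/2)^{1/q}$. By hypothesis, each of the last two terms has norm at most $B\varepsilon^{1/q}$. The total is at most $(2^{1/2-1/q}B'+2B)\varepsilon^{1/q}=B'\varepsilon^{1/q}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} D. R. Adams and L. I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.

\bibitem{ADNR} C. Andrieu, A. Durmus, N. Nüsken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.

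\bibitem{BV} A. Bertazzi and G. Vasdekis. Sampling with time-changed Markov processes. arXiv:2501.15155.

\bibitem{CLP} F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. \emph{Proc. 31st ACM Symposium on Theory of Computing}, 1999.

\bibitem{CK} M. Christ and A. Kiselev. Maximal functions associated to filtrations. \emph{J. Funct. Anal.} 179, 2001.

\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10, 2000.

\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem{EL} A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

\bibitem{ERY} B. Engquist, K. Ren and Y. Yang. Sampling with adaptive variance for multimodal distributions. arXiv:2411.15220.

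\bibitem{GM} S. Gadat and L. Miclo. Spectral decompositions and $L^2$-operator norms of toy hypocoercive semi-groups. \emph{Kinet. Relat. Models} 6, 2013.

\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76, 1988.

\bibitem{Ha} A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. \emph{Portugal. Math.} 46, 1989.

\bibitem{Ka} T. Kato. Wave operators and similarity for some non-selfadjoint operators. \emph{Math. Ann.} 162, 1966.

\bibitem{KNR} Yu. Kuperin, S. Naboko and R. Romanov. Spectral analysis of the transport operator: a functional model approach. \emph{Indiana Univ. Math. J.} 51, 2002.

\bibitem{LPRSS} T. Lelièvre, G. A. Pavliotis, G. Robin, R. Santet and G. Stoltz. Optimizing the diffusion coefficient of overdamped Langevin dynamics. Preprint, 2024.

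\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{MM} L. Miclo and P. Monmarché. Étude spectrale minutieuse de processus moins indécis que les autres. \emph{Séminaire de Probabilités XLV}, Lecture Notes in Math. 2078, Springer, 2013.

\bibitem{MN} A. Mijatović and V. Niraj. Hypocoercivity of tempered bouncy particle samplers for heavy-tailed targets. arXiv:2608.29657.

\bibitem{Mo} P. Monmarché. Piecewise deterministic simulated annealing. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 13, 2016.

\bibitem{VR} G. Vasdekis and G. O. Roberts. Speed up Zig-Zag. \emph{Ann. Appl. Probab.} 33, 2023.

\end{thebibliography}

\end{document}
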